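\documentclass[10pt,a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}

\newcommand{\tr}{\mathrm{tr}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\X}{\mathcal{X}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Random banded Hessenberg matrices and $\beta$-Nikishin ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct random banded Hessenberg matrices whose eigenvalues and generalized eigenvalues jointly form a Nikishin ensemble at an arbitrary inverse temperature $\beta>0$. This ensemble is a Coulomb gas of $p$ species on alternating half-lines, with a Laguerre weight on the first species and power weights on the others. The matrices are products of bidiagonal factors with independent gamma entries. The construction covers every nonincreasing multi-index and all exponents for which the gas can be normalized, and it has a version for the Jacobi weight. The proof shows that the map from the bidiagonal entries to the nodes and weights of a discrete Nikishin system preserves logarithmic volume.
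\end{abstract}

\section{Introduction}

A recurrence of order $p+1$,
\[
zq_i=q_{i+1}+a_{i,0}\,q_i+a_{i,1}\,q_{i-1}+\cdots+a_{i,p}\,q_{i-p},
\]
generates the characteristic polynomials of a lower Hessenberg matrix with $p$ subdiagonals. By a theorem of Kalyagin \cite{Kal}, the same polynomials are Hermite-Pad\'e denominators for $p$ resolvent functions of the matrix. L\'opez-Garc\'ia and Prokhorov \cite{LP} used this fact to study bounded independent random coefficients, identically distributed along each diagonal. They asked how the distribution of the eigenvalues depends on that of the entries. They obtained the limits of the mean moments, and a fixed point equation for the law of the resolvent functions.

When $p=1$, there are distributions of the entries for which the eigenvalues and the resolvent function can be described exactly, in every dimension. Dumitriu and Edelman \cite{DE} proved that a product of two bidiagonal matrices with suitable independent entries has the eigenvalues of the $\beta$-Laguerre ensemble, with spectral weights independent of the eigenvalues. Killip and Nenciu \cite{KN} found the corresponding model for the Jacobi weight. Much of the theory of $\beta$-ensembles is built on these models.

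For $p\geq2$, Hermite-Pad\'e theory suggests what should replace the logarithmic gas. The asymptotics of Nikishin systems \cite{NikSor} are governed by $p$ species of charges. Charges of the same species repel, and charges of consecutive species attract with half the strength. Fix a multi-index $\mathbf n=(n_1,\ldots,n_p)$ with
\[
n_1\geq n_2\geq\cdots\geq n_p\geq1,
\]
and put $N_k=n_k+\cdots+n_p$, $n=N_1$, and $d=2(N_1+\cdots+N_p)$. Place the $k$-th species at the points $(-1)^{k-1}x_{k,i}$, where
\[
0<x_{k,1}<\cdots<x_{k,N_k},\qquad 1\leq k\leq p.
\]
Let $\X$ be the set of all such arrays $x$. The Nikishin interaction is
\[
\N(x)=\frac{\prod_{k=1}^{p}\prod_{i<i'}(x_{k,i'}-x_{k,i})^{2}}{\prod_{k=1}^{p-1}\prod_{i,i'}(x_{k,i}+x_{k+1,i'})}.
\]
Densities given by $\N(x)$ times one-particle weights are the extended Nikishin ensembles of Kuijlaars \cite[Section 4.4]{Kui}. When $\N$ is replaced by $\N^{\beta/2}$, we speak of a \emph{$\beta$-Nikishin ensemble}. The problem solved in this work is to realize such ensembles, with all $p$ species at once, by a single random banded matrix.

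Let us define the matrices. List the pairs $(j,r)$, $1\leq j\leq p$, $0\leq r\leq n_j$, in decreasing order of $r$, and for equal $r$ in increasing order of $j$. Let $[j,r]\in\{1,\ldots,n+p\}$ be the position of $(j,r)$ in the list, and let $s_j=[j,n_j]$. Thus $[j,0]=n+j$ and $1=s_1<\cdots<s_p\leq n$. Set $n_0=n_1$ and
\[
\I=\{(m,c):\ 0\leq m\leq p,\ \ c=[j,r],\ \ 1\leq r\leq\min(n_j,n_m)\}.
\]
This set has $\sum_j 2jn_j=d$ elements. In sums and products over $c$, the letters $j,r$ always refer to $c=[j,r]$.

Let $t=(t_{m,c})\in(0,\infty)^{\I}$, and put $t_{m,c}=0$ for $(m,c)\notin\I$. Define an $n\times n$ matrix $U$ and $(n+m)\times(n+m-1)$ matrices $L_m$, $1\leq m\leq p$, by
\[
U(c,c)=t_{0,c},\quad U(c-1,c)=1,\qquad L_m(i,i)=1,\quad L_m(c+m,c+m-1)=t_{m,c},
\]
all other entries being zero. Let
\[
R=L_p\cdots L_1U,\qquad A(z)=zI-R,
\]
where $I$ is the $(n+p)\times n$ matrix with ones on the main diagonal. The first $n$ rows of $R$ form a lower Hessenberg matrix $H$, with unit superdiagonal and at most $p$ subdiagonals.

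For $1\leq k\leq p$, let $P_k(z)$ be the determinant of $A(z)$ with the rows $s_1,\ldots,s_{k-1}$ and $n+k,\ldots,n+p$ removed. Then $P_1$ is the characteristic polynomial of $H$. If $\mathbf n=(N,\ldots,N)$, then $s_j=j$, and $P_k$ is the minor on the $n$ consecutive rows starting at row $k$. Its zeros are generalized eigenvalues in the sense of Duits and Kuijlaars \cite{DK}, and we use this name for every $\mathbf n$.

For $k-1\leq j\leq p$, let $P_{k,j}$ be obtained from the determinant $P_k$ by replacing its last row, which is row $n+k-1$ of $A(z)$, by row $n+j$. Put $F_{k,j}=P_{k,j}/P_k$. We will show that the zeros of the polynomials $P_k$ are the points $(-1)^{k-1}x_{k,i}$ for some $x\in\X$, and that
\begin{equation}\label{def:w}
F_{k,k}(z)=\sum_{i=1}^{N_k}\frac{w_{k,i}\,x_{k,i}}{x_{k,i}+(-1)^kz}
\end{equation}
with positive weights $w_{k,i}$.

We write $\mathrm{Gamma}(\lambda)$ for the law with density $s^{\lambda-1}e^{-s}/\Gamma(\lambda)$ on $(0,\infty)$. The following is the principal result of the paper.

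\begin{theorem}\label{theo:main}
Let $\mathbf n$ be nonincreasing, let $\theta=\beta/2>0$ and $\alpha_0=0$, and let $\alpha_1,\ldots,\alpha_p$ be real numbers such that
\begin{equation}\label{cond}
\alpha_m-\alpha_j<\theta\,\big(1+\max(n_j-n_m,0)\big),\qquad 1\leq j\leq p,\quad 0\leq m\leq p.
\end{equation}
Let the variables $t_{m,c}$, $(m,c)\in\I$, be independent, with laws $\mathrm{Gamma}(\lambda_{m,c})$, where
\[
\lambda_{m,c}=\theta\,(n_j-r+1)+\alpha_j-\alpha_m,\qquad c=[j,r].
\]
Then $x$ has the density
\begin{equation}\label{density}
\frac1Z\,\N(x)^{\theta}\,\prod_{k=1}^{p}\prod_{i=1}^{N_k}x_{k,i}^{\alpha_k-\alpha_{k-1}+\theta-1}\,\prod_{i=1}^{n}e^{-x_{1,i}}
\end{equation}
on $\X$, with
\begin{equation}\label{def:Z}
Z=\Gamma(\theta)^{-d/2}\prod_{(m,c)\in\I}\Gamma(\lambda_{m,c}).
\end{equation}
The weights $w_{k,i}$ are independent of each other and of $x$, and each has the law $\mathrm{Gamma}(\theta)$. If \eqref{cond} fails, the function multiplying $1/Z$ in \eqref{density} is not integrable.
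\end{theorem}

For $p=1$ this is the Laguerre model of \cite{DE}, up to normalization. Theorem~\ref{theo:Jacobi} gives the Jacobi version. Unlike in \cite{LP}, it is the entries of the bidiagonal factors that are independent, and their laws vary along the diagonals.

Both models come from a deterministic statement. Let $\I'=\{(m,c)\in\I: c+m\leq n\}$, which indexes the parameters that occur in $H$.

\begin{theorem}\label{theo:map}
For every nonincreasing $\mathbf n$, the map $\Phi:t\mapsto(x,w)$ is a diffeomorphism from $(0,\infty)^{\I}$ onto $\X\times(0,\infty)^{d/2}$. It carries the measure
\[
\prod_{\I}\frac{dt_{m,c}}{t_{m,c}}\qquad\text{to}\qquad\prod_{k,i}\frac{dx_{k,i}}{x_{k,i}}\,\frac{dw_{k,i}}{w_{k,i}}.
\]
Moreover,
\begin{gather}
\N(x)\prod_{k,i}x_{k,i}\,w_{k,i}=\prod_{\I}t_{m,c}^{\,n_j-r+1},\label{id:tau}\\
\prod_{i=1}^{N_k}x_{k,i}=\prod_{\I}t_{m,c}^{\,\mathbf 1(m<k)-\mathbf 1(j<k)},\qquad 1\leq k\leq p,\label{id:prod}\\
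\sum_{i=1}^n x_{1,i}=\sum_{\I'}t_{m,c},\qquad\qquad\sum_{k,i}w_{k,i}=\sum_{\I\setminus\I'}t_{m,c}.\label{id:sum}
\end{gather}
\end{theorem}

The functions $F_{1,1},\ldots,F_{1,p}$ are resolvent functions of $H$, and they form the Nikishin system with data $(x,w)$; see \eqref{moments} and \eqref{Nik}. So Theorem~\ref{theo:main} determines their joint law as well. At $\beta=2$ we obtain banded models for multiple Laguerre and Jacobi-Pi\~neiro ensembles with parameters satisfying \eqref{cond}, including the Muttalib-Borodin ensembles with exponent $1/p$ (Corollary~\ref{cor:MOP}). Models built from full triangular matrices were known for these ensembles, see \cite{FW}.

We comment on other related work. Links between positive recurrence coefficients, spectra on alternating rays and Nikishin systems were developed in \cite{AKV,AKS,DL}, and the spectral theory of positive bidiagonal factorizations in \cite{BFM}. Rider and Valk\'o \cite{RV} extended \cite{DE} in a different direction, to Hermitian block tridiagonal matrices. Zeros and residues of nested minors are the coordinates on spaces of monopoles studied in \cite{FKMM,BDF,FKRD}. That geometry suggested the form of Theorem~\ref{theo:map}, although we use none of its results. To our knowledge, no matrix model for \eqref{density} with $p\geq2$ and general $\beta$ has been published.

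Formula \eqref{def:Z} is a Selberg integral of type $A_p$. Such integrals were evaluated by Tarasov and Varchenko \cite{TV} for $p=2$, and by Warnaar \cite[Theorem 1.2 and Corollary 1.2]{War} for all $p$. There all species lie in one interval, the integration is over a weighted chain, and $\theta<1/n$ is required when $p\geq2$. On alternating half-lines the integrand is a positive density for every $\theta>0$. Theorem~\ref{theo:map} evaluates its integral by one change of variables, with one gamma factor for each bidiagonal entry.

Sections~\ref{sec:bid}--\ref{sec:map} are deterministic. Section~\ref{sec:bid} collects identities for the matrix $R$. Section~\ref{sec:HP} encodes $R$ by a matrix of Hermite-Pad\'e polynomials and derives \eqref{id:tau}. Theorem~\ref{theo:map} is proved in Section~\ref{sec:map}, and the probabilistic results in Section~\ref{sec:random}.

\section{Products of bidiagonal matrices}\label{sec:bid}

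By a \emph{monomial} we mean a product of integer powers of the $t_{m,c}$, $(m,c)\in\I$. Let $\mathcal L$ be the ring of integer combinations of monomials. Its units are the monomials and their negatives.

For $c=[j,r]$ with $r\geq1$, put
\[
b(c)=\#\{m\geq1:n_m\geq r\},\qquad c^+=[j,r-1]=c+b(c),\qquad a_c=\prod_{m=0}^{b(c)}t_{m,c}.
\]
Then $(m,c)\in\I$ if and only if $m\leq b(c)$. The map $c\mapsto c^+$ is an increasing bijection from $\{1,\ldots,n\}$ onto $\{1,\ldots,n+p\}\setminus\{s_1,\ldots,s_p\}$. For $m\geq 1$, the inequality $m\leq b(c)$ is equivalent to $c\geq[1,n_m]=s_m-m+1$. Hence the subdiagonal entry of $L_m$ in column $i$ is nonzero exactly when $i\geq s_m$.

\begin{lemma}\label{lem:structure}
The last nonzero entry in column $c$ of $R$ is $R(c^+,c)=a_c$. For $1\leq k\leq p$,
\begin{equation}\label{atzero}
|P_k(0)|=\prod_{(m,c)\in\I,\ m<k}t_{m,c},\qquad F_{k,k}(0)=\sum_{c+m=n+k}t_{m,c},\qquad \tr H=\sum_{\I'}t_{m,c}.
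\end{equation}
Each $t_{m,c}$ is a quotient of products of certain minors of $R$, all of which are monomials.
\end{lemma}

\begin{proof}
Let $0\leq\kappa\leq p$ and $\mu=\min(\kappa,b(c))$. We claim that the last nonzero entry in column $c$ of $L_\kappa\cdots L_1U$ lies in row $c+\mu$ and equals $t_{0,c}\cdots t_{\mu,c}$. We use induction on $\kappa$. If $\kappa\leq b(c)$, the step follows from $L_\kappa(c+\kappa,c+\kappa-1)=t_{\kappa,c}$. If $\kappa>b(c)$, then $n_\kappa\leq r-1$ and $j<\kappa$. So $c^+<s_\kappa$, and $L_\kappa$ only appends a zero to the column. This proves the claim, and $\kappa=p$ gives the first assertion.

For $\kappa\geq1$, the columns $c>s_\kappa-\kappa$ end in the rows $s_\kappa+1,\ldots,n+\kappa$. The earlier columns end in the rows $c^+<s_\kappa$. By counting, these are all the rows before $s_\kappa$ other than $s_1,\ldots,s_{\kappa-1}$. Removing the rows $s_1,\ldots,s_\kappa$ from $L_\kappa\cdots L_1U$ therefore leaves an upper triangular matrix $T_\kappa$, with $T_\kappa(c,c)=t_{0,c}\cdots t_{\mu,c}$. We also put $T_0=U$.

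The columns $s_1,\ldots,s_\kappa$ of $L_p\cdots L_{\kappa+1}$ are the corresponding unit vectors. So $R$ without the rows $s_1,\ldots,s_\kappa$ equals $\widetilde L\,T_\kappa$, where $\widetilde L$ is lower triangular with unit diagonal. For $\kappa<p$ we have
\[
\widetilde L(n+1,n)=\sum_{m>\kappa}L_m(n+\kappa+1,n+\kappa)=\sum_{c+m=n+\kappa+1}t_{m,c}.
\]
With $\kappa=k-1$ we get $|P_k(0)|=\det T_\kappa$ and $F_{k,k}(0)=\widetilde L(n+1,n)$. The formula for the trace follows from $H(i,i)=t_{0,i}+\sum_mL_m(i,i-1)$.

Finally, $\widetilde L\,T_\kappa$ and $T_\kappa$ have the same leading principal minors. Their quotients give the numbers $T_\kappa(c,c)$, and these in turn give the $t_{m,c}$.
\end{proof}

A matrix is totally nonnegative if all its minors are nonnegative. We need three classical facts, see \cite{Pin}. Products of totally nonnegative matrices are totally nonnegative. A square totally nonnegative matrix has only real nonnegative eigenvalues. If $B$ is totally nonnegative and invertible, and $S=\mathrm{diag}((-1)^i)$, then $SB^{-1}S$ is totally nonnegative.

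\begin{lemma}\label{lem:real}
All zeros of $P_k$ lie in $(-1)^{k-1}(0,\infty)$.
\end{lemma}

\begin{proof}
Let $\kappa=k-1$ and $s_0=0$. By the preceding proof, the matrix defining $P_k$ is block upper triangular. The first diagonal block, formed by the columns $c\leq s_\kappa-\kappa$, is triangular with diagonal entries $-a_c$. The second has rows $s_\kappa+1,\ldots,n+\kappa$ and columns $s_\kappa-\kappa+1,\ldots,n$. It has the form $zJ-R'$, where $J$ has ones on the $\kappa$-th superdiagonal and $R'$ is a submatrix of $R$.

Nonnegative bidiagonal matrices are totally nonnegative, hence so are $J$ and $R'$. By \eqref{atzero}, $R'$ is invertible. Since $SJS=(-1)^\kappa J$,
\[
\det(zJ-R')=\det(-R')\,\det\big(I-(-1)^\kappa z\,S(R')^{-1}S\,J\big).
\]
The matrix $S(R')^{-1}SJ$ is totally nonnegative, and the result follows.
\end{proof}

The next lemma is needed only for the Jacobi weight. Its recurrence is that of the vector Stieltjes continued fraction of \cite{AKV}. The integers $\nu(m,c)=(p+1)(c-1)+pm$, $(m,c)\in\I'$, are distinct and lie between $0$ and $\nu_*=(p+1)(n-1)$. Put $h_{\nu(m,c)}=t_{m,c}$ for these pairs, and $h_\nu=0$ for all other $\nu$.

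\begin{lemma}\label{lem:rec}
Let $y_\nu=1$ for $\nu<0$, and
\begin{equation}\label{rec}
y_\nu(z)=y_{\nu-1}(z)-\frac{h_\nu}{z}\,y_{\nu-p-1}(z),\qquad 0\leq\nu\leq\nu_*.
\end{equation}
Then $P_1(z)=z^ny_{\nu_*}(z)$. A number $z>0$ exceeds all eigenvalues of $H$ if and only if $y_\nu(z)>0$ for all $\nu\leq\nu_*$.
\end{lemma}

\begin{proof}
Let $q_i$ be the characteristic polynomial of the leading $i\times i$ block of $H$. Then $zq_{i-1}=q_i+\sum_{c\leq i}H(i,c)q_{c-1}$ for $1\leq i\leq n$. Put
\[
Y_i^{0}=t_{0,i}\,q_{i-1}+q_i,\qquad Y_i^{m}=Y_i^{m-1}+L_m(i,i-1)\,Y_{i-1}^{m-1},\quad 1\leq m\leq p,
\]
the last term being absent for $i=1$. The factorization of $R$ gives $Y_i^p=zq_{i-1}$. We may therefore define
\[
y_{(p+1)(i-1)}=z^{-i}q_i,\qquad y_{(p+1)(i-1)-1-m}=z^{-i}Y_i^m,\quad 0\leq m\leq p.
\]
Since $L_m(i,i-1)=h_{(p+1)(i-1)-m}$, these functions satisfy \eqref{rec} and its initial conditions.

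Let $\mathcal Z$ be the open set of $z>0$ at which all $y_\nu$ are positive. It contains all large $z$, and no $z\leq h_0$. On $\mathcal Z$, the numbers $\xi_\nu=1-y_\nu/y_{\nu-1}\in[0,1)$ satisfy
\begin{equation}\label{xi}
h_\nu=z\,\xi_\nu\,(1-\xi_{\nu-1})\cdots(1-\xi_{\nu-p}).
\end{equation}
By induction on $\nu$, increasing $z$ does not increase any $\xi_\nu$. Hence $\mathcal Z=(z_0,\infty)$ with $z_0>0$. At $z_0$ the sequence $y_\nu$ is nonnegative and nonincreasing, and one of its terms vanishes. So $y_{\nu_*}(z_0)=0$, and $z_0$ is the largest eigenvalue of $H$.
\end{proof}

\section{Hermite-Pad\'e polynomials and Nikishin systems}\label{sec:HP}

Let $\rho_j$ be row $n+j$ of $R$, and $e_n$ the last unit vector of $\mathbb R^n$. By Cramer's rule,
\begin{equation}\label{moments}
F_{1,j}(z)=-\rho_j(zI_n-H)^{-1}e_n=-\sum_{\ell\geq0}\frac{\rho_jH^\ell e_n}{z^{\ell+1}},\qquad 1\leq j\leq p.
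\end{equation}
We call the numbers $\rho_jH^\ell e_n$ the \emph{moments}. These functions are rational, so they admit type I Hermite-Pad\'e forms with zero remainder. The next lemma provides $p$ such forms, in the normalization known in systems theory as the Popov form \cite{Kai}.

\begin{lemma}\label{lem:G}
There are polynomials
\begin{equation}\label{Popov}
G_{j,i}(z)=\delta_{j,i}\,z^{n_i}+E_{j,i}(z),\qquad \deg E_{j,i}<\min(n_i,n_j),\qquad 0\leq j\leq p,\quad 1\leq i\leq p,
\end{equation}
with coefficients in $\mathcal L$, that have the following properties. Let $G_k=(G_{j,i})_{j,i=k}^p$ and $Q_k=\det G_k$. Then, for $1\leq k\leq p$,
\begin{gather}
P_k=\pm\,Q_k\prod_{c=[j,r],\ j<k}a_c,\label{PQ}\\
(F_{k,k},\ldots,F_{k,p})=-(G_{k-1,k},\ldots,G_{k-1,p})\,G_k^{-1}.\label{FG}
\end{gather}
\end{lemma}

\begin{proof}
A row vector $\psi$ satisfies $\psi A(z)=0$ if and only if
\[
a_c\,\psi_{c^+}=z\psi_c-\sum_{e<c^+}\psi_e\,R(e,c),\qquad 1\leq c\leq n.
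\]
So the left kernel has a basis $\psi^{(1)},\ldots,\psi^{(p)}$ with entries in $\mathcal L[z]$, determined by $\psi^{(i)}_{s_j}=\delta_{i,j}$.

Fix $i$, and put $\partial([j,r])=n_i-r-\mathbf 1(j<i)$. This function is nondecreasing along the list, and $\partial(c^+)=\partial(c)+1$. Its value at $[i,r]$ exceeds all earlier values. By induction, $\deg\psi_e^{(i)}\leq\partial(e)$ for all $e$, and the coefficient of $z^{n_i-r}$ in $\psi^{(i)}_{[i,r]}$ is $(a_{[i,r+1]}\cdots a_{[i,n_i]})^{-1}$. As a first choice, let
\[
G_{j,i}=a_{[i,1]}\cdots a_{[i,n_i]}\,\psi^{(i)}_{n+j}.
\]
Recall that $n=[p,1]$. In column $i$, the entry $G_{i,i}$ is monic of degree $n_i$, the entries above it have degree less than $n_i$, and those below it have degree at most $n_i$.

Up to signs and a common factor, the maximal minors of $A(z)$ equal the complementary minors of a basis of its left kernel. The minor on the rows $c^+$ shows that the factor is $\prod_ca_c$. This gives \eqref{PQ}.

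Let $y$ be the vector of cofactors of the last row of the determinant $P_k$. Then $(Ay)_{n+j}=P_{k,j}$ for $j\geq k-1$. All other entries of $Ay$ vanish, except possibly those in positions $s_1,\ldots,s_{k-1}$. For $i\geq k$ the vector $\psi^{(i)}$ vanishes in these positions, so $\psi^{(i)}Ay=0$ reads $\sum_{j\geq k-1}P_{k,j}G_{j,i}=0$. This is \eqref{FG}.

Both identities persist when a polynomial multiple of a column of $G$ is added to an earlier column. Suppose that column $i$ contains a term $\gamma z^\ell$ in a row $j>i$, with $\ell\geq n_j$. Choose such a term with the largest $\ell$, and then with the smallest $j$, and subtract $\gamma z^{\ell-n_j}$ times column $j$. This removes the term. The only other terms affected have lower degree, or have degree $\ell$ and lie in later rows. The degree properties above are preserved, and after finitely many steps we reach \eqref{Popov}.
\end{proof}

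Let $g$ be the vector of the coefficients of all the $E_{j,i}$. It has $d$ components. Write $G_k=D_k+E_k$, where $D_k=\mathrm{diag}(z^{n_k},\ldots,z^{n_p})$. By \eqref{Popov}, both $E_kD_k^{-1}$ and $D_k^{-1}E_k$ are $O(1/z)$ at infinity. Consequently $Q_k$ is monic of degree $N_k$, and
\begin{equation}\label{Ginv}
G_k^{-1}(i,j)=z^{-n_j}\big(\delta_{i,j}+O(1/z)\big).
\end{equation}
Substituting $G_k^{-1}=D_k^{-1}(I+E_kD_k^{-1})^{-1}$ in \eqref{FG}, we see that $F_{k,j}=O(1/z)$ for $j\geq k$. We also see that the moments are polynomials in $g$ with integer coefficients. We set $Q_{p+1}=F_{p+1,p}=1$.

Call $t$ \emph{regular} if each $Q_k$ has simple zeros. It will turn out that every $t$ is regular. For regular $t$, the point $x\in\X$ and the real weights in \eqref{def:w} are well defined, and \eqref{id:prod} and \eqref{id:sum} follow from \eqref{atzero} and \eqref{PQ}.

Let $X_k$ be the zero set of $Q_k$. For $\zeta=(-1)^{k-1}x_{k,i}\in X_k$, let $W_k(\zeta)=-w_{k,i}\,\zeta$ be the residue of $F_{k,k}$. By Lemma~\ref{lem:real}, $X_k$ and $X_{k+1}$ are disjoint.

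\begin{lemma}\label{lem:Nik}
If $t$ is regular, then
\begin{equation}\label{Nik}
F_{k,j}(z)=\sum_{\zeta\in X_k}\frac{F_{k+1,j}(\zeta)\,W_k(\zeta)}{z-\zeta},\qquad 1\leq k\leq j\leq p.
\end{equation}
Moreover, there are numbers $u_{k,i}(\zeta)$, $k\leq i\leq p$, depending only on $G_k$, such that
\begin{equation}\label{res}
G_k^{-1}(i,j)=\sum_{\zeta\in X_k}\frac{u_{k,i}(\zeta)\,F_{k+1,j}(\zeta)}{z-\zeta},\qquad W_k(\zeta)=-\sum_{i=k}^pG_{k-1,i}(\zeta)\,u_{k,i}(\zeta).
\end{equation}
\end{lemma}

\begin{proof}
Let $\zeta\in X_k$. Since $Q_{k+1}(\zeta)\neq0$, the last $p-k$ columns of $G_k(\zeta)$ are independent. By \eqref{FG}, the row vectors annihilating them are the multiples of $v=(F_{k+1,j}(\zeta))_{j=k}^p$, whose first entry is $1$. The pole of $G_k^{-1}$ at $\zeta$ is simple. The rows of its residue annihilate $G_k(\zeta)$, so they are multiples of $v$. As $G_k^{-1}$ vanishes at infinity, this proves the first formula in \eqref{res}. Taking residues in \eqref{FG} gives the second formula and \eqref{Nik}.
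\end{proof}

Formula \eqref{Nik} is the recursion that defines the Nikishin system generated by the measures $\sum_\zeta W_k(\zeta)\delta_\zeta$. That each of these measures has constant sign will be shown in Section~\ref{sec:map}.

Introduce the determinants of order $N_k$
\[
\mathcal U_k=\big|\det\big(\zeta^\ell u_{k,j}(\zeta)\big)\big|,\qquad \mathcal V_k=\big|\det\big(\zeta^\ell F_{k+1,j}(\zeta)\big)\big|.
\]
Their rows are indexed by $\zeta\in X_k$, and their columns by the pairs $(j,\ell)$ with $k\leq j\leq p$ and $0\leq\ell<n_j$. Put also
\[
\Delta_k=\prod_{i<i'}(x_{k,i'}-x_{k,i}),\qquad \Theta_k=\prod_{\zeta\in X_k}|Q_{k+1}(\zeta)|,\qquad \Pi_k=\prod_{\zeta\in X_k}|W_k(\zeta)|,
\]
so that $\N(x)=\prod_k\Delta_k^2/\Theta_k$.

\begin{lemma}\label{lem:det}
If $t$ is regular, then $\mathcal U_k\mathcal V_k=1$ for each $k$, and $\Delta_1\Pi_1\mathcal V_1=\N(x)\prod_k\Pi_k$.
\end{lemma}

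\begin{proof}
Up to sign, $\mathcal U_k\mathcal V_k$ is the determinant of the matrix with entries
\[
\sum_{\zeta\in X_k}\zeta^{\ell}u_{k,i}(\zeta)\,\zeta^{n_j-1-\ell'}F_{k+1,j}(\zeta),
\]
indexed by the pairs $(i,\ell)$ and $(j,\ell')$. By \eqref{res}, this entry is the coefficient of $z^{-(n_j+\ell-\ell')}$ in $G_k^{-1}(i,j)$. By \eqref{Ginv}, it equals $\delta_{i,j}\delta_{\ell,\ell'}$ whenever $\ell\leq\ell'$. If the pairs are ordered by their second component, the matrix is triangular with unit diagonal.

The second identity is the discrete form of a computation of Coussement and Van Assche, see \cite[Section 4.4]{Kui}. Let $k<p$. The columns of $\mathcal V_k$ with $j=k$ are $1,\zeta,\ldots,\zeta^{n_k-1}$. For $j>k$, formula \eqref{Nik} shows that $\zeta^\ell F_{k+1,j}(\zeta)$ differs from
\[
\sum_{\eta\in X_{k+1}}\frac{\eta^\ell F_{k+2,j}(\eta)\,W_{k+1}(\eta)}{\zeta-\eta}
\]
by a polynomial in $\zeta$ of degree less than $\ell$. Since $\ell<n_j\leq n_k$, column operations remove this polynomial. The Cauchy-Vandermonde determinant with columns $\zeta^\ell$, $\ell<n_k$, and $(\zeta-\eta)^{-1}$, $\eta\in X_{k+1}$, has modulus $\Delta_k\Delta_{k+1}/\Theta_k$. Hence
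\[
\mathcal V_k=\frac{\Delta_k\Delta_{k+1}}{\Theta_k}\,\Pi_{k+1}\mathcal V_{k+1}.
\]
Together with $\mathcal V_p=\Delta_p$, this gives the result.
\end{proof}

Let $B$ be the $n\times n$ matrix whose row $[j,r]$ is $\rho_jH^{r-1}$. Let $K$ be the $n\times n$ matrix whose column $c$ is $H^{n-c}e_n$. All entries of $BK$ and $BHK$ are moments.

\begin{lemma}\label{lem:tau}
The matrix $K$ is lower triangular with unit diagonal. The matrix $B$ is upper triangular, with diagonal entry $a_{[j,1]}\cdots a_{[j,r]}$ in row $[j,r]$. If $t$ is regular, then
\begin{equation}\label{tauabs}
\N(x)\prod_{k,i}x_{k,i}\,|w_{k,i}|=\prod_{\I}t_{m,c}^{\,n_j-r+1}.
\end{equation}
\end{lemma}

\begin{proof}
The claim about $K$ holds because $H$ is lower Hessenberg with unit superdiagonal. Suppose that the first nonzero entry of a row vector is in position $c^+$. By Lemma~\ref{lem:structure}, multiplication by $R$ moves the first nonzero entry to position $c$ and multiplies it by $a_c$. Starting from position $[j,0]$, we obtain the claim about $B$. Thus $\det(BK)=\prod_ca_c^{\,n_j-r+1}$.

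On the other hand, \eqref{moments} and \eqref{Nik} give
\[
(BK)([j,r],c)=-\sum_{\zeta\in X_1}\zeta^{r-1}F_{2,j}(\zeta)\,W_1(\zeta)\,\zeta^{n-c}.
\]
So $|\det(BK)|=\mathcal V_1\Pi_1\Delta_1$, and Lemma~\ref{lem:det} applies.
\end{proof}

\section{The spectral map}\label{sec:map}

We factor $\Phi$ as $t\mapsto g\mapsto(x,w)$. The Jacobian of the second map is computed explicitly. For the first we show only that the Jacobian is a monomial. Its exponents are then forced by a comparison of volumes.

\begin{lemma}\label{lem:unit}
The moments determine $t$. The determinant of $\partial g/\partial t$ is a monomial, up to sign.
\end{lemma}

\begin{proof}
Gaussian elimination, started at the lower right corner, computes the factors $B$ and $K$ from the matrix of moments $BK$. It divides only by diagonal entries of $B$, which are monomials. Then $H=B^{-1}(BHK)K^{-1}$, and $\rho_j$ is row $[j,1]$ of $B$. This recovers $R$, and the last statement of Lemma~\ref{lem:structure} recovers $t$.

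The moments are integer polynomials in $g$. So each $t_{m,c}$ is obtained from $g$ by a fixed sequence of ring operations and divisions by units of $\mathcal L$, and all intermediate results lie in $\mathcal L$. Differentiating step by step, we express $dt_{m,c}$ as a combination of the components of $dg$ with coefficients in $\mathcal L$. The square matrix $\partial g/\partial t$ thus has an inverse over $\mathcal L$, and its determinant is a unit.
\end{proof}

\begin{lemma}\label{lem:Jac}
The regular points form a dense open set $\Omega$. On $\Omega$ all weights are nonzero, and
\[
\mathcal J(t):=\left|\det\frac{\partial(\log x,\log|w|)}{\partial\log t}\right|
\]
is a fixed monomial.
\end{lemma}

\begin{proof}
The discriminant of $Q_k$ is a nonzero polynomial in $g$, as one sees by taking $G_k$ diagonal. By Lemma~\ref{lem:unit}, the map $t\mapsto g$ has open image. So the discriminant is a nonzero element of $\mathcal L$, and $\Omega$ is open and dense. The weights are nonzero by \eqref{tauabs}.

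Near a regular point, use $g$ as the independent variable. Split it into blocks of size $N_k$. The block $g_k$ consists of the coefficients of $E_{j,k}$, $j\geq k$. The block $g_k'$ consists of the coefficients of $E_{k-1,i}$, $i\geq k$. Order the variables and the functions as
\[
g_p,\,g_p',\,\ldots,\,g_1,\,g_1'\qquad\text{and}\qquad X_p,\,W_p,\,\ldots,\,X_1,\,W_1.
\]
The matrix $G_k$ involves only $g_k$ and the blocks before it. Hence the Jacobian matrix is block triangular.

By \eqref{res}, the derivative of $W_k(\zeta)$ with respect to the coefficient of $z^\ell$ in $E_{k-1,i}$ is $-\zeta^\ell u_{k,i}(\zeta)$. So $|\det(\partial W_k/\partial g_k')|=\mathcal U_k$.

The Schur complement formula and \eqref{FG} give
\[
Q_k=Q_{k+1}\sum_{j=k}^pF_{k+1,j}\,G_{j,k},
\]
where $Q_{k+1}$ and $F_{k+1,j}$ do not depend on $g_k$. The derivative of $\zeta\in X_k$ with respect to the coefficient of $z^\ell$ in $E_{j,k}$ is therefore
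\[
-\frac{Q_{k+1}(\zeta)}{Q_k'(\zeta)}\,\zeta^\ell F_{k+1,j}(\zeta).
\]
So $|\det(\partial X_k/\partial g_k)|=\Theta_k\mathcal V_k/\Delta_k^2$.

Since $\mathcal U_k\mathcal V_k=1$, the product of all these determinants is $1/\N(x)$. The passage from $(\log x,\log|W|)$ to $(\log x,\log|w|)$ has determinant $1$. It follows that
\[
\mathcal J(t)=\frac{|\det(\partial g/\partial t)|\ \prod_{\I}t_{m,c}}{\big(\N(x)\prod_{k,i}x_{k,i}|w_{k,i}|\big)\,\prod_{k,i}x_{k,i}}.
\]
This is a monomial by Lemma~\ref{lem:unit}, \eqref{tauabs} and \eqref{id:prod}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:map}]
By Lemma~\ref{lem:Jac}, $\Phi$ is a local diffeomorphism on $\Omega$. It is injective there, because $(x,w)$ determines the moments through \eqref{Nik}, and the moments determine $t$.

\emph{The image.} For an array of signs $\varepsilon$, consider the connected set
\[
\mathcal D_\varepsilon=\{(x,w):\ x\in\X,\ \ \varepsilon_{k,i}w_{k,i}>0\ \text{for all }k,i\}.
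\]
These sets cover $\Phi(\Omega)$, and $\Phi(\Omega)\cap\mathcal D_\varepsilon$ is open. We show that it is also closed in $\mathcal D_\varepsilon$.

Let $t^{(\ell)}\in\Omega$ and $\Phi(t^{(\ell)})\to(x,w)\in\mathcal D_\varepsilon$. By \eqref{id:sum}, the components of $t^{(\ell)}$ are bounded above. All exponents in \eqref{tauabs} are positive, so the components are also bounded away from zero. Let $t\in(0,\infty)^{\I}$ be a limit point. Its polynomials $Q_k$ have the zeros prescribed by $x$. Hence $t\in\Omega$ and $\Phi(t)=(x,w)$.

Thus $\Phi(\Omega)$ is a nonempty union of sets $\mathcal D_\varepsilon$. By \eqref{id:sum}, $\sum w_{k,i}>0$ on $\Phi(\Omega)$. If $\varepsilon$ contains a negative sign, this inequality fails somewhere on $\mathcal D_\varepsilon$. We conclude that $\Phi(\Omega)=\X\times(0,\infty)^{d/2}$.

\emph{Regularity.} Let $T\geq1$, and let $t\in\Omega$ satisfy $|\log t_{m,c}|\leq T$ for all $(m,c)\in\I$. The letter $C$ will denote constants depending only on $\mathbf n$. The polynomial $Q_k$ is monic, its coefficients lie in $\mathcal L$, and its constant term is a unit. Cauchy's bound for the roots, applied to $Q_k$ and to its reversal, gives $e^{-CT}\leq x_{k,i}\leq e^{CT}$.

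The weights are positive, so $w_{k,i}\leq e^{CT}$ by \eqref{id:sum}. We now have upper bounds for all factors in the numerator of the left side of \eqref{tauabs}, and lower bounds for all factors in its denominator. That identity then yields
\begin{equation}\label{bounds}
|\log x_{k,i}|\leq CT,\qquad|\log w_{k,i}|\leq CT,\qquad x_{k,i+1}-x_{k,i}\geq e^{-CT}.
\end{equation}
Since $\Omega$ is dense, the last inequality shows that every $t$ is regular. So $\Phi$ is a diffeomorphism as stated, and \eqref{id:tau}--\eqref{id:sum} hold everywhere.

\emph{The volume.} Put $s=\log t$. By Lemma~\ref{lem:Jac}, $\mathcal J=e^{\langle\sigma,s\rangle}$ for some $\sigma\in\mathbb Z^d$. The change of variables formula and \eqref{bounds} give
\[
\int_{[-T,T]^d}e^{\langle\sigma,s\rangle}\,ds\leq(2CT)^d,\qquad T\geq1.
\]
The left side grows exponentially in $T$ unless $\sigma=0$. Therefore $\mathcal J\equiv1$.
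\end{proof}

\section{Random matrices and their spectra}\label{sec:random}

We now take the parameters $t$ to be random.

\begin{proof}[Proof of Theorem~\ref{theo:main}]
We have
\[
\sum_{k=1}^p(\alpha_k-\alpha_{k-1})\big(\mathbf 1(m<k)-\mathbf 1(j<k)\big)=\alpha_j-\alpha_m.
\]
Raise \eqref{id:tau} to the power $\theta$, raise \eqref{id:prod} to the power $\alpha_k-\alpha_{k-1}$, and multiply. By Theorem~\ref{theo:map}, for any real $\alpha_1,\ldots,\alpha_p$ the map $\Phi$ carries the measure
\begin{equation}\label{meas:t}
\prod_{\I'}t_{m,c}^{\lambda_{m,c}-1}\,dt_{m,c}\ \prod_{\I\setminus\I'}t_{m,c}^{\lambda_{m,c}-1}e^{-t_{m,c}}\,dt_{m,c}
\end{equation}
to the measure
\begin{equation}\label{meas:x}
\N(x)^\theta\prod_{k,i}x_{k,i}^{\alpha_k-\alpha_{k-1}+\theta-1}\,dx_{k,i}\ \prod_{k,i}w_{k,i}^{\theta-1}e^{-w_{k,i}}\,dw_{k,i}.
\end{equation}
Multiply both measures by $e^{-\tr H}=\prod_{\I'}e^{-t_{m,c}}=\prod_ie^{-x_{1,i}}$. The first then has finite mass exactly when all $\lambda_{m,c}$ are positive. For fixed $j$ and $m$, the smallest $\lambda_{m,c}$ occurs at $r=\min(n_j,n_m)$, so this condition is \eqref{cond}. When it holds, the mass is $\prod_{\I}\Gamma(\lambda_{m,c})$. All assertions now follow from the product form of \eqref{meas:x}.
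\end{proof}

\begin{remark}
The same argument applies to any factor $e^{-\tr V(H)}$ that makes \eqref{meas:t} finite. It replaces $e^{-x_{1,i}}$ by $e^{-V(x_{1,i})}$ in \eqref{density}. If $V$ is a polynomial, the law of $t$ is a Gibbs measure whose interaction range does not grow with $n$.
\end{remark}

For the Jacobi weight we use the numbering of Lemma~\ref{lem:rec}. Let $\Lambda=\{\nu(m,c):(m,c)\in\I'\}$. Put $\lambda_{\nu(m,c)}=\lambda_{m,c}$ for $(m,c)\in\I'$, and $\lambda_\nu=0$ for $\nu\notin\Lambda$.

\begin{theorem}\label{theo:Jacobi}
Let $\mathbf n$, $\theta$ and $\alpha_1,\ldots,\alpha_p$ be as in Theorem~\ref{theo:main}. Let $\gamma>0$ and $\gamma_\nu=\gamma+\lambda_{\nu+1}+\cdots+\lambda_{\nu+p}$. Take jointly independent variables
\[
\xi_\nu\sim\mathrm{Beta}(\lambda_\nu,\gamma_\nu),\quad\nu\in\Lambda,\qquad\qquad t_{m,c}\sim\mathrm{Gamma}(\lambda_{m,c}),\quad(m,c)\in\I\setminus\I'.
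\]
Put $\xi_\nu=0$ for $\nu\notin\Lambda$, and define the remaining parameters by
\begin{equation}\label{txi}
t_{m,c}=\xi_\nu(1-\xi_{\nu-1})\cdots(1-\xi_{\nu-p}),\qquad\nu=\nu(m,c),\quad (m,c)\in\I'.
\end{equation}
Then $x$ has the density \eqref{density}, with $e^{-x_{1,i}}$ replaced by $(1-x_{1,i})^{\gamma-1}\mathbf 1(x_{1,i}<1)$ and $Z$ replaced by
\[
Z\prod_{\nu\in\Lambda}\frac{\Gamma(\gamma_\nu)}{\Gamma(\gamma_\nu+\lambda_\nu)}.
\]
The weights are again independent $\mathrm{Gamma}(\theta)$ variables, independent of $x$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:rec} and \eqref{xi} with $z=1$. They show that \eqref{txi} is a bijection from $(0,1)^\Lambda$ onto the set of points of $(0,\infty)^{\I'}$ for which all eigenvalues of $H$ are less than $1$. They also give $\det(I_n-H)=\prod_\nu(1-\xi_\nu)$. The substitution is triangular, and $\prod_{\I'}dt_{m,c}/t_{m,c}=\prod_\Lambda d\xi_\nu/\xi_\nu$. Hence, on this set,
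\[
\det(I_n-H)^{\gamma-1}\prod_{\I'}t_{m,c}^{\lambda_{m,c}-1}\,dt_{m,c}=\prod_{\nu\in\Lambda}\xi_\nu^{\lambda_\nu-1}(1-\xi_\nu)^{\gamma_\nu-1}\,d\xi_\nu.
\]
Now multiply \eqref{meas:t} and \eqref{meas:x} by $\prod_i(1-x_{1,i})^{\gamma-1}\mathbf 1(x_{1,i}<1)$, and normalize.
\end{proof}

At $\beta=2$, the species $2,\ldots,p$ can be integrated out.

\begin{corollary}\label{cor:MOP}
Let $\theta=1$ in Theorem~\ref{theo:main} or Theorem~\ref{theo:Jacobi}, and assume that $\alpha_i-\alpha_j\notin\mathbb Z$ for $1\leq i<j\leq p$. Let $\omega(x)$ be $e^{-x}$ or $(1-x)^{\gamma-1}\mathbf 1(x<1)$, respectively. Then the eigenvalues $x_1,\ldots,x_n$ of $H$ have a density proportional to
\[
\prod_{i<i'}(x_{i'}-x_i)\ \det\big(x_i^{\alpha_j+\ell}\big)\ \prod_{i=1}^n\omega(x_i),
\]
where the columns are indexed by $1\leq j\leq p$, $0\leq\ell<n_j$.

In particular, for $n\geq p$ and $a>-1$, the choice $n_j=\lceil(n-j+1)/p\rceil$, $\alpha_j=a+(j-1)/p$ gives the Muttalib-Borodin density, proportional to
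\[
\prod_{i<i'}(x_{i'}-x_i)\big(x_{i'}^{1/p}-x_i^{1/p}\big)\prod_{i=1}^nx_i^a\,\omega(x_i).
\]
\end{corollary}

\begin{proof}
Define functions of the $k$-th species by $f_p=\Delta_p\prod_ix_{p,i}^{\alpha_p-\alpha_{p-1}}$ and
\[
f_k=\prod_ix_{k,i}^{\alpha_k-\alpha_{k-1}}\int\frac{\Delta_k\Delta_{k+1}}{\Theta_k}\,f_{k+1}\prod_idx_{k+1,i},\qquad k<p.
\]
The density of the eigenvalues is proportional to $\Delta_1f_1\prod_i\omega(x_{1,i})$. We show by downward induction that $f_k$ is a nonzero multiple of $\det(x_{k,i}^{\alpha_j-\alpha_{k-1}+\ell})$, with columns $j\geq k$, $\ell<n_j$. This is clear for $k=p$.

Let $k<p$. Up to sign, $\Delta_k\Delta_{k+1}/\Theta_k$ is the determinant with rows indexed by $y=x_{k,i}$, and with columns $y^\ell$, $\ell<n_k$, and
\[
\frac1{y+s}-\mathbf 1(s>1)\sum_{\ell<n_k}\frac{(-y)^\ell}{s^{\ell+1}},\qquad s=x_{k+1,i'}.
\]
The integral of this kernel against $s^\mu\,ds$ over $(0,\infty)$ converges absolutely for $-1<\mathrm{Re}\,\mu<n_k$. For nonintegral $\mu$ it equals
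\[
-\frac{\pi\,y^\mu}{\sin\pi\mu}-\sum_{\ell<n_k}\frac{(-y)^\ell}{\ell-\mu},
\]
by direct evaluation for $-1<\mu<0$ and analytic continuation. The exponents in $f_{k+1}$ are $\mu=\alpha_j-\alpha_k+\ell$, with $j>k$ and $\ell<n_j$. They are nonintegral, and they lie in $(-1,n_k)$ by \eqref{cond}. Andr\'eief's identity and column operations complete the induction.

In the special case, the exponents $\alpha_j+\ell$ are the numbers $a+i/p$, $0\leq i<n$, so the determinant is of Vandermonde type.
\end{proof}

We end with the question of weak convergence raised in \cite{LP}, for the present ensembles. The matrix model answers it for every $\beta$ by a count of moments. The limit is, up to scaling, the zero distribution of multiple Laguerre polynomials found in \cite{NVA}.

\begin{corollary}
In Theorem~\ref{theo:main}, let $\mathbf n=(N,\ldots,N)$ and keep $\theta,\alpha_1,\ldots,\alpha_p$ fixed. As $N\to\infty$, the empirical measure of the points $x_{1,i}/(\theta N)$ converges weakly, in probability, to the probability measure with moments
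\[
\frac1{\ell+1}\binom{(p+1)\ell}{\ell},\qquad\ell\geq0.
\]
\end{corollary}

\begin{proof}
Here $\lambda_{m,c}=\theta c/p+O(1)$, and the fourth central moment of $t_{m,c}$ is $O(N^2)$. Markov's inequality and a union bound show that $\max_{m,c}|t_{m,c}/(\theta N)-c/n|\to0$ in probability.

Fix $\ell$. The entry $H^\ell(c,c)$ is a homogeneous polynomial of degree $\ell$, with bounded coefficients, in the parameters $t_{m,c'}$ with $|c'-c|$ bounded. Up to a shift of indices it does not depend on $c$, with boundedly many exceptions. If all its variables equal $s$, its value is the constant term of $\big((s+\zeta^{-1})(1+s\zeta)^p\big)^\ell$, namely $s^\ell\binom{(p+1)\ell}{\ell}$. Hence
\[
\frac{\tr H^\ell}{n\,(\theta N)^\ell}\longrightarrow\binom{(p+1)\ell}{\ell}\int_0^1s^\ell\,ds
\]
in probability. These limits grow at most exponentially in $\ell$, and the eigenvalues are real, so weak convergence follows.
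\end{proof}

\end{document}
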